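# THE AVERAGE COMPLEXITY OF THE HUNGARIAN METHOD AND OF THE UNSCALED AUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the average work of two classical price raising methods for the $N\times N$ assignment problem with independent exponential costs, when prices start at zero and persons enter one at a time. The Hungarian method scans $(\sqrt{\pi/6}+o(1))N^{3/2}$ rows of the cost matrix in expectation, and the same holds for uniform costs. The auction algorithm without scaling, taken in the limit $\epsilon\downarrow0$ and with each displaced person bidding next, makes $N^{3/2+o(1)}$ bids in expectation. Both methods therefore take average time $N^{5/2+o(1)}$ when a scan or a bid reads a full row. The analysis represents each stage of both methods on a random tree whose height is at most about $\sqrt N$.

## 1. INTRODUCTION

We consider the assignment problem with $N$ persons and $N$ objects, where giving object $j$ to person $i$ costs $a_{ij}$. The problem is

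$$\text{minimize}\quad\sum_{i=1}^N a_{ij_i}\quad\text{over all permutations }(j_1,\ldots,j_N).\tag{ASN}$$

Unless we say otherwise, the $a_{ij}$ are independent exponential random variables of mean one. The dual variables are object prices $p_j$. A person $i$ who holds object $j_i$ satisfies *complementary slackness* if

$$a_{ij_i}+p_{j_i}=\min_j\,\{a_{ij}+p_j\}.\tag{1}$$

The generic auction algorithm of Bertsekas and Castañon [BeC91] raises the prices of a set of nodes and leaves the choice of the set open. Two choices are classical. The Hungarian method [Kuh55], [Tom71] raises together the prices of all objects for which a group of persons is competing. The auction algorithm [Ber79] raises the prices of one person and one object, with a minimum increment $\epsilon$. In the worst case the first method scans on the order of $N^2$ rows. The second can enter a price war whose length is unbounded as $\epsilon\downarrow0$; see [Ber23].

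It is argued in [BeC91] that worst-case bounds are a poor guide to the relative merits of such methods, and the comparisons there are experimental. We know of no rigorous determination of the average order of either method for independent random costs. Schwartz [Sch94] gave an approximate analysis of the auction algorithm, and Naparstek and Leshem [NaL16] analyzed it for unweighted matching in random graphs. Karp [Kar80] solved (ASN) in expected time $O(N^2\log N)$ by using priority queues in place of full row scans. Our results thus concern the two methods, and not the complexity of the problem itself.

We start both methods from zero prices and admit the persons one at a time. Let $S$ be the number of rows scanned by the Hungarian method. We prove that

$$E[S]=\Big(\sqrt{\pi/6}+o(1)\Big)N^{3/2},\tag{2}$$

for exponential costs and for costs uniform on $[0,1]$. Let $B$ be the number of bids of the auction algorithm in the limit $\epsilon\downarrow0$, when each displaced person bids next. For exponential costs we prove that

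$$N^{3/2-o(1)}\le E[B]\le O\big(N^{3/2}\log^{5/2}N\big).\tag{3}$$

So the smallest and the largest of these price rises lead to the same exponent, and price wars cost at most a polylogarithmic factor on the average. The proof also shows where the bids go. Only $O(N\log^2N)$ of them, on the average, are attempts to win back an object just lost. The others pass the role of bidder along a tree, from one such contest to the next.

Several ingredients come from earlier work. The nesting of optimal assignments under deletion of a row is central in [LiW04] and [NPS05], and the resulting spanning trees are studied in [CSS26]. For a square matrix, the exact density of the shortest path potentials, with its independent exponential gaps, is due to Mordant [Mor26]. The law of the associated tree is also derived in [ATS26]. Our Prop. 1 is the version of this calculation with several free objects. Our use of Wilson's algorithm [Wil96] is in the spirit of Peres and Revelle [PeR04].

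Section 2 states the two algorithms and relates them to a common tree. Section 3 gives the distribution of the prices and estimates for the tree. Section 4 proves Eq. (2), and Section 5 proves Eq. (3).

## 2. BASIC OPERATIONS AND THE TWO ALGORITHMS

With probability one the costs satisfy no nontrivial linear relation with integer coefficients, and we assume this throughout. We write $[k]=\{1,\ldots,k\}$. Every set $I$ of persons has a unique cheapest assignment $M(I)$ to distinct objects. The objects that it does not use are called *free*.

**Definition 1:** A vector $p\ge0$ is an *equilibrium for $I$* if the free objects have price zero and Eq. (1) holds for $M(I)$. A pair $(i,j)$ with $i\in I$ is *tight* if $j$ attains the minimum in Eq. (1). A *tight step* leads from an assigned object to another object that is tight with its holder.

We use the following standard facts [ShS71]. Any assignment of $I$ that satisfies these conditions with some $p$ is equal to $M(I)$. Its cost is $\sum_{i\in I}\min_j\{a_{ij}+p_j\}-\sum_jp_j$. There is a least equilibrium $q(I)$, and if $|I|<N$ there is a greatest equilibrium $v(I)$. We put $w_i(I)=\min_j\{a_{ij}+q_j(I)\}$.

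**Lemma 1:**

(a) An equilibrium is $q(I)$ if and only if every object can be reached by tight steps from an object of price zero. It is $v(I)$ if and only if a free object can be reached by tight steps from every object.

(b) Under $q(I)$, each component of the graph of tight pairs is a tree with exactly one object of price zero, called its *root*. For $i\in I$, the assignment $M(I-i)$ is obtained by shifting objects along the path from the root to $i$, which frees the root. Furthermore, $q(I)$ is an equilibrium for $I-i$.

(c) Under $v(I)$, each person is tight with exactly two objects. Viewing persons as edges, we obtain a forest $F(I)$ on the objects, with one free object as the root of each tree. For $i\notin I$, let $J_i$ minimize $a_{ij}+v_j(I)$. Then $M(I+i)$ is obtained by giving $J_i$ to $i$ and shifting objects along the path from $J_i$ to its root. Furthermore, $v(I)$ is an equilibrium for $I+i$, and

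$$w_i(I+i)=\min_j\,\{a_{ij}+v_j(I)\}.\tag{4}$$

**Proof:** A tight step from $j$ to $j'$ shows that $p_j-p_{j'}$ is as large as in any equilibrium. This gives the sufficiency in (a). If a condition in (a) fails, the prices of the objects that violate it can be lowered together, or raised together, respectively.

A tight cycle, or a tight path between two objects of price zero, would give a linear relation among the costs. The descriptions of the forests follow from this and from (a). The stated shifts preserve Eq. (1) and leave the free objects at price zero, so they yield optimal assignments. Finally, $q(I+i)$ and $v(I)$ are both equilibria for $I$ and for $I+i$. Hence both sides of Eq. (4) equal the difference of the two optimal costs. **Q.E.D.**

We write $q^k=q([k])$ and $w^k=w([k])$, and we define the *reduced costs*

$$r^k_{ij}=a_{ij}+q_j^k-w_i^k\ge0.$$

A pair is *tight in stage $k$* if $r^k_{ij}=0$. Let $H_k$ be the tight component of person $k$. Each of its objects other than the root is tight with exactly two persons. We can therefore view $H_k$ as a tree on persons whose edges are objects, with the root attached to its holder.

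### The Hungarian Method

**Stage $k$ of the Hungarian Method**

**Step 0:** Label person $k$ and scan its row.

**Step 1:** Raise the prices of the labeled objects by the least common increment, possibly zero, that makes some unlabeled object tight with a labeled person. Label that object.

**Step 2:** If the object is free, augment along the tight path from $k$ to it and stop. Otherwise label its holder, scan the holder's row, and go to Step 1.

**Lemma 2:** After stage $k$ the prices are $q^k$, and the persons scanned in the stage are those of $H_k$. Thus $q^k\ge q^{k-1}$, with equality outside $H_k$.

**Proof:** We use induction on $k$. The stage ends with an equilibrium for $[k]$. After the augmentation, every labeled object can be reached by tight steps from the newly assigned object, whose price is zero.

Consider an unlabeled object $j$. If an object on the old path from its root to $j$ were labeled, then the first unlabeled object after it would be tight with a labeled person. For the first labeled object on such a path this forces zero increments until all its old descendants are labeled, unless the stage ends first. The latter would join two objects of price zero by a tight path. So the old path to $j$ is unlabeled and remains tight, and Lemma 1(a) shows that the prices are $q^k$. For the same reason no tight pair joins the labeled part to the rest. **Q.E.D.**

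### The Auction Algorithm

**Stage $k$ of the Auction Algorithm**

**Step 0:** Let the bidder $i$ be person $k$.

**Step 1:** Choose a best object $j$ and a second best object $j'$ for $i$, according to the values $a_{ij}+p_j$. Set $p_j:=a_{ij'}+p_{j'}-a_{ij}+\epsilon$ and give $j$ to $i$.

**Step 2:** If $j$ was free, stop. Otherwise let its previous holder be the bidder, and go to Step 1.

When $\epsilon>0$, the following rule holds automatically.

**Rule R:** A displaced person bids again for the object just lost only if the second best object of its previous bid has received a bid in the meantime.

We analyze the algorithm with $\epsilon=0$ and with any tie-breaking that obeys Rule R. The rule can always be obeyed. If the former second best object has received no bid, it is at least as good as the object just lost.

Call a bid a *repeat* if the bidder's previous bid was for the same object. Call a bid in stage $k$ *loose* if its second best object $j'$ has $r^k_{ij'}>0$. A pair is *released* in stage $k$ if it is tight in stage $k-1$ but not in stage $k$. Let $z_i=\min_j\{a_{ij}+p_j\}$, which never decreases.

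**Lemma 3:** Consider stage $k$, and let $h_j=p_j-q_j^k$.

(a) Every bid is made by a person of $H_k$ for an object that is tight with it in stage $k$. While $i$ is the bidder, every other person of $H_k$ holds its edge in the direction of $i$.

(b) Just before a bid by $i$ for $j$ we have $h_j=\min_{j'}h_{j'}=z_i-w_i^k\le0$. We call this number the *level* of the bid. Levels do not decrease during the stage.

(c) A loose bid by $i$ with second best object $j'$ increases $z_i$ by at least $r^k_{ij'}$.

(d) Suppose that a repeat by $i$ in stage $k$ follows a bid by $i$ in stage $k'\le k$ that was not loose. Then some pair $(i,j')$ is released in one of the stages $k'+1,\ldots,k$.

(e) If the stage has $n$ repeats, it has at most $(n+1)(1+\operatorname{diam}H_k)$ bids. Consecutive repeats are made by different persons.

**Proof:** (a) The current prices are always an equilibrium for the assigned persons. So while $i$ is the bidder, the assignment is $M([k]-i)$, and it uses the same objects as $M([k-1])$. By Lemma 1(b), persons $i$ and $k$ have the same root, and the holdings are as stated. The assignment after the bid is of the same kind or is $M([k])$, so its pairs are tight.

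(b) Each holder prefers its object to its other tight objects. Hence $h$ does not decrease along paths of $H_k$ leading away from the bidder. The object chosen therefore minimizes $h$ on $H_k$, and the minimum is at most the value $0$ at the root. Outside $H_k$ we have $p_j\ge q_j^{k-1}=q_j^k$. Since prices only rise, the minimum does not decrease.

(c) After the bid, $z_i=w_i^k+r_{ij'}^k+h_{j'}$, and $h_{j'}$ is at least the level.

(d) Let $j'$ be the second best object of the earlier bid. By Rule R, another person bid for $j'$ while $i$ was holding a different object. If $(i,j')$ were tight in the stage of that bid, part (a) would make $i$ the holder of $j'$. So the pair is not tight in that stage, although it was tight in stage $k'$.

(e) Between repeats, the role of bidder moves along $H_k$ without reversing direction. **Q.E.D.**

By (c)-(e), every run is finite. Now run the algorithm with an infinitesimal $\epsilon$, comparing values lexicographically. This gives a run with $\epsilon=0$ that obeys Rule R. Since the run is finite, it makes the same bids as the auction algorithm for all sufficiently small $\epsilon>0$. Our results therefore cover the limit $\epsilon\downarrow0$.

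## 3. THE DISTRIBUTION OF THE PRICES AND THE FOREST

We first record what the least equilibrium reveals about the costs.

**Lemma 4:** Condition on $M([k])$, on the pairs that are tight in stage $k$, and on their costs. Then the other reduced costs $r^k_{ij}$ are independent, and each has density at most one.

**Proof:** By Lemma 1(a), the only restriction on these costs is $a_{ij}>w_i^k-q_j^k$, and the right side is determined by the conditioning. An exponential variable conditioned to exceed a constant is a shifted exponential variable. **Q.E.D.**

For the greatest equilibrium the whole distribution is explicit. Let $|I|=k<N$, and let $u=N-k$. Number the objects so that

$$0=v_1=\cdots=v_u<v_{u+1}<\cdots<v_N,$$

and let $U=[u]$. Define

$$\Phi(x)=\sum_m(x-v_m)^+,\qquad \lambda_m=e^{-\Phi(v_m)},\qquad W_m=\int_{v_m}^\infty e^{-\Phi(x)}dx .$$

Put $\lambda_{N+1}=0$ and $D_l=\lambda_l-\lambda_{l+1}$. Since $\Phi$ has slope $l$ on $(v_l,v_{l+1})$, we have $W_m=\sum_{l\ge m}D_l/l$. Define the *conductances* $c_{ab}=W_{\max\{a,b\}}$.

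**Proposition 1:**

(a) The gaps $v_{l+1}-v_l$, $u\le l<N$, are independent exponential variables with rates $l(N-l)$. Equivalently, $\lambda_{u+1},\ldots,\lambda_N$ are the decreasing order statistics of $k$ independent uniform variables.

(b) Given $v$, the forest $F(I)$ is a spanning forest rooted at $U$, with probability proportional to the product of its conductances.

(c) Given also the forest, the values $\omega_i=\min_j\{a_{ij}+v_j\}$ are independent. For the edge $\{a,b\}$, the density is $e^{-\Phi(x)}/c_{ab}$ on $x>\max\{v_a,v_b\}$. Given these values as well, the variables $a_{ij}-(\omega_i-v_j)^+$ for the pairs that are not tight are independent exponentials of mean one.

(d) For $i\notin I$, we have $J_i=m$ with probability $W_m$, given the costs of $I$.

**Proof:** Fix the free objects, the forest, and the person on each edge. The $2k$ tight costs are $a_{ij}=\omega_i-v_j$. This change of variables has determinant $\pm1$, as is seen by proceeding outward from the roots. By Lemma 1(a), the remaining restrictions are that the prices of the assigned objects are positive and that $a_{ij}>\omega_i-v_j$ for all other pairs. Integrating out these other costs leaves the factor $e^{-\Phi(\omega_i)}$ for each person $i$, on the range stated in (c). This proves (b) and (c). The same integration for a single new row proves (d).

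The Laplacian of the conductances is $\sum_lD_l\Pi_l$, where $\Pi_l$ is the orthogonal projection onto the vectors supported on $[l]$ with sum zero. Hence, for $m\ge2$,

$$e_m-\frac{e_1+\cdots+e_{m-1}}{m-1}\ \text{ is an eigenvector with eigenvalue }\ \sum_{l\ge m}D_l=\lambda_m.\tag{5}$$

The eigenvectors with $m>u$ are constant on $U$. Merge $U$ into one vertex of mass $u$. The matrix-tree theorem then gives the total weight of the forests as $(u/N)\prod_{m>u}\lambda_m$. So the density of the ordered prices is proportional to

$$\exp\Big(-\sum_{m>u}\Phi(v_m)\Big)=\exp\Big(-\sum_{l=u}^{N-1}l(N-l)(v_{l+1}-v_l)\Big).$$

Finally, $\log(\lambda_l/\lambda_{l+1})=l(v_{l+1}-v_l)$ is exponential with rate $N-l$. This is the usual representation of uniform order statistics. **Q.E.D.**

We note two consequences for $u=1$. First, $Nv_N$ is a sum of independent exponential variables with means $1/l+1/(N-l)$. Therefore

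$$E[v_N]=O(N^{-1}\log N),\qquad E\big[e^{Nv_N/2}\big]=O(N).\tag{6}$$

Second, let $m_0=\lceil N/2\rceil$. Minkowski's inequality shows that $\|v_m-v_{m_0}\|_4$ and $\|W_m\|_2$ are both at most a constant times

$$N^{-1}\Big(1+\log\frac Nm+\log\frac N{N-m+1}\Big).$$

Every fixed power of the expression in parentheses has a bounded average over $m$. By Prop. 1(d) and the Cauchy-Schwarz inequality,

$$E\sum_m(v_m-v_{J_i})^2=O(1/N).\tag{7}$$

### The Random Walk

Since $\sum_bc_{ab}=\lambda_a$, the matrix $P(a,b)=c_{ab}/\lambda_a$ defines a reversible Markov chain. Its stationary distribution $\pi$ is proportional to $\lambda$. By Prop. 1(d), $J_i$ is distributed as the result of one step from a root. We always have

$$\lambda_b/N\le P(a,b)\le\min\{1/a,\ W_1/\lambda_a\}.\tag{8}$$

For $u\le N/2$, call $v$ *regular* if $\lambda_a\ge1/5$ for all $a\le3N/4$, and $D_l\le N^{-1}\log^2N$ for all $l$. By Prop. 1(a), regularity fails with probability smaller than every power of $1/N$.

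For regular $v$ and large $N$, Eq. (8) gives $P(a,b)\le\bar p:=10N^{-1}\log^3N$. It also shows that all rows of $P$ share a common part of mass at least $1/7$. So after $T=\lceil\log^2N\rceil$ steps from any state, the distance from $\pi$ is smaller than every power of $1/N$. We put $\kappa=T\bar p$.

Wilson's algorithm [Wil96] generates the forest as follows. Take the starting vertices in any order. From each of them, run the chain until it meets the part already built, and add the loop erasure of its trajectory. For a spanning tree, any vertex may serve as the root.

Let $\tau_A$ be the first positive time at which the chain is in $A$. Let $G_A(a)$ be the expected number of visits to $a$ before $\tau_A$, starting from $a\notin A$. Consider a path $\Gamma=(a_1,\ldots,a_l)$ of distinct vertices outside $A$. The probability that the loop erasure, stopped at $A$, is $\Gamma$ equals the probability that the chain follows $\Gamma$ and then enters $A$, multiplied by

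$$Q(\Gamma)=\prod_{t=1}^lG_{A\cup\{a_1,\ldots,a_{t-1}\}}(a_t);\tag{9}$$

see [LaL10, Ch. 9].

**Lemma 5:** Let $v$ be regular.

(a) If $\kappa|A|=o(1)$, then $E_x[\tau_A]=(1+O(\kappa|A|))/\pi(A)$ uniformly in $x$.

(b) We have

$$\log Q(\Gamma)\le O(\kappa l)+7\log\frac{\pi(A\cup\Gamma)}{\pi(A)}.$$

If $\kappa|A\cup\Gamma|=o(1)$, this holds as an equality with $7$ replaced by $1+o(1)$.

**Proof:** (a) Let $\bar m=\max_xE_x[\tau_A]$. The chain meets $A$ within $T$ steps with probability at most $\kappa|A|$. Also $\bar m\ge1/(2|A|\bar p)$, so $T\le2\kappa|A|\bar m$. Restarting the chain at time $T$ therefore shows that every $E_x[\tau_A]$ is within $O(\kappa|A|\bar m)$ of $E_\pi[\tau_A]$. Kac's formula $\sum_{x\in A}\pi_xE_x[\tau_A]=1$ gives the result.

(b) By the occupation identity [AlF02, Ch. 2], $G_A(a)$ is $\pi_a$ times the expected time to go from $a$ to $A$ and back to $a$. Applying (a) to the set $\{a\}$, we obtain

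$$G_A(a)=1+O(\kappa)+\pi_aE_a[\tau_A].$$

By Eq. (8), we always have $E_a[\tau_A]\le7/\pi(A)$, and (a) gives the sharper value for small $A$. For $y\ge0$ and $\theta>0$, the number $\log(1+\theta y)$ lies between $\log(1+y)$ and $\theta\log(1+y)$. The product (9) now telescopes. **Q.E.D.**

**Proposition 2:**

(a) For every $C$ there is a $C'$ such that, for all $u$, the height of $F(I)$ exceeds $C'\sqrt{N\log N}$ with probability $O(N^{-C})$.

(b) Let $u=1$, $0<\gamma<1/2$, and $\ell=\lfloor N^{1/2-\gamma}\rfloor$. Call a vertex *sparse* if at most $N^{1-\gamma/2}$ vertices lie within distance $2\ell$ of it. With probability tending to one, all but $o(N)$ vertices are sparse.

**Proof:** (a) If $u>N/2$, each step enters $U$ with probability at least $1/2$, and the claim is clear. Otherwise we may assume that $v$ is regular.

We bound the probability that the first $l$ positions of the chain are distinct. Except with probability $e^{-cl}$, at least $l/20$ of the first $l/2$ positions have $\lambda\ge1/5$. If these are distinct, each later step returns to one of them with probability at least $l/(100N)$. So the probability is at most $2e^{-c'l^2/N}$.

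By Lemma 5(b), the path from a given vertex to its root has $l$ nonroot vertices with probability at most $2N^7e^{O(\kappa l)-c'l^2/N}$. Sum over the starting vertex and over $l\ge C'\sqrt{N\log N}$.

(b) Let $v$ be regular, and root Wilson's algorithm at a vertex $b$ with $\lambda_b\ge N^{-\gamma}$. By Lemma 5(b), another vertex lies within distance $2\ell$ of $b$ with probability at most

$$2\ell\bar p\,\big((2\ell+1)N^\gamma\big)^{1+o(1)}=N^{-\gamma+o(1)}.$$

The expected number of vertices with $\lambda_b<N^{-\gamma}$ is at most $N^{1-\gamma}$. Markov's inequality completes the proof. **Q.E.D.**

## 4. COMPLEXITY ANALYSIS OF THE HUNGARIAN METHOD

Consider $N-u$ persons $I$ and two further persons $i$ and $i'$. Let $\theta_u$ be the probability that $J_i$ and $J_{i'}$ lie in the same tree of $F(I)$.

By Lemma 1(c), this is the event that $M(I+i)$ and $M(I+i')$ use the same objects. By Lemma 1(b), it is also the event that $i$ and $i'$ have the same root under $q(I+i+i')$. Lemma 2 and symmetry therefore give

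$$E[S]=N+\sum_{u=2}^N(N-u+1)\,\theta_u.\tag{10}$$

**Lemma 6:** We have $\theta_u\le2N/u^2$. If $u/\sqrt N\to x\in(0,\infty)$, then

$$\theta_u\to\frac43\int_0^\infty y\,e^{-2xy-2y^2/3}\,dy.\tag{11}$$

**Proof:** Start Wilson's algorithm from $J_i$, and then from $J_{i'}$. The two walks are independent excursions from $U$. Each visits a vertex $b\notin U$ on the average $\pi_b/\pi(U)=\lambda_b/u$ times, and ends at a uniformly distributed root. Hence

$$\theta_u\le\sum_b(\lambda_b/u)^2+1/u\le2N/u^2.$$

For the limit we condition on $v$. By Prop. 1(a), we may assume that $v$ is regular, that $\sum_a\lambda_a\sim N/2$, and that $\sum_a\lambda_a^2\sim N/3$. Then

$$\pi(U)\sim\frac{2x}{\sqrt N},\qquad\sum_a\pi_a^2\sim\frac4{3N}.$$

Let $X_0,X_1,\ldots$ be the first walk, and let $\Gamma$ be its loop erasure outside $U$. Fix a large constant $L$. By Eq. (8), we have $|\Gamma|>L\sqrt N$ with probability at most $e^{-Lx}+o(1)$.

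Suppose that $|\Gamma|\le L\sqrt N$. For the second walk, split $\tau_U$ at the time $\tau_{U\cup\Gamma}$ and take expectations. Lemma 5(a) shows that this walk meets $\Gamma$ before $U$ with probability $\pi(\Gamma)/\pi(U\cup\Gamma)+o(1)$. Lemma 5(b) gives

$$Q(\Gamma)=(1+o(1))\,\pi(U\cup\Gamma)/\pi(U).$$

The chance of ending at the same root without meeting $\Gamma$ is at most $1/u$. Multiplying, we find that up to an error of $O(e^{-Lx})+o(1)$, the probability $\theta_u$ is the expectation of

$$\frac{\pi(X_0)+\cdots+\pi(X_{\tau-1})}{\pi(U)}\ \mathbf 1\{\tau\le L\sqrt N,\ X_0,\ldots,X_{\tau-1}\text{ distinct}\},\tag{12}$$

where $\tau$ is the entrance time of $U$. This random variable is bounded.

For the unstopped chain and fixed $y$, the following limits hold in probability:

$$\sum_{t<y\sqrt N}P(X_t,U)\to2xy,\qquad\sum_{s\le t<y\sqrt N}P(X_t,X_s)\to\frac{2y^2}3,\qquad\sum_{t<y\sqrt N}\frac{\pi(X_t)}{\pi(U)}\to\frac{2y}{3x}.$$

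To see this, note that positions more than $T$ steps apart are independent with law $\pi$, up to a negligible error. This gives the means. Since $P(a,b)\le\bar p$, each variance is at most $N^{-1/2}$ times a power of $\log N$.

Up to the first repeated position, the first two sums are the cumulative conditional probabilities of entering $U$ and of repeating a position. Their increments tend uniformly to zero, and their limits are deterministic and continuous. The compensator criterion for Poisson convergence [Bro78] now applies. On the scale $\sqrt N$, the time and kind of the first event converge to those of two independent Poisson processes with mean functions $2xy$ and $2y^2/3$. So the expectation of (12) tends to

$$\int_0^L\frac{2y}{3x}\;2x\,e^{-2xy-2y^2/3}\,dy.$$

Let $L\to\infty$. **Q.E.D.**

### Main Result

**Proposition 3:** If the costs are independent exponential variables of mean one, or independent uniform variables on $[0,1]$, then

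$$E[S]=\big(\sqrt{\pi/6}+o(1)\big)N^{3/2}.$$

**Proof:** For exponential costs, apply Lemma 6 to Eq. (10), with $\min\{1,2/x^2\}$ as the dominating function. Integrating Eq. (11) over $x$ gives

$$\frac{E[S]}{N^{3/2}}\to\frac23\int_0^\infty e^{-2y^2/3}\,dy=\sqrt{\pi/6}.$$

For uniform costs, let $\xi=100N^{-1}\log N$, and let $\mathcal A$ be the event that $w_i^N<\xi$ for all $i$. By Eqs. (4) and (6), its complement has probability $O(N^{-20})$ under exponential costs. On $\mathcal A$, no pair of cost $\xi$ or more is tight in any stage. So by Lemma 1(a), both $\mathcal A$ and $S\mathbf 1_{\mathcal A}$ are determined by the truncated costs $\min\{a_{ij},\xi\}$.

Let $Z$ be the likelihood ratio of the truncated uniform costs with respect to the truncated exponential costs. Then $E[Z]=1$, and

$$E[Z^2]=\big(e^\xi-1+(1-\xi)^2e^\xi\big)^{N^2}=\big(1+O(\xi^3)\big)^{N^2}=1+O(N^{-1}\log^3N).$$

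Since $S\le N^2$, we have $E[S^2]=O(N^{7/2})$. By the Cauchy-Schwarz inequality, the two expectations of $S\mathbf 1_{\mathcal A}$ differ by $O(N^{5/4}\log^{3/2}N)$. The same inequality shows that the complement of $\mathcal A$ has probability $O(N^{-10})$ under uniform costs. **Q.E.D.**

## 5. COMPLEXITY ANALYSIS OF THE AUCTION ALGORITHM

In this section the costs are exponential, $\epsilon=0$, and ties are broken in any way that obeys Rule R.

### The Upper Bound

**Proposition 4:** The expected number of repeats is $O(N\log^2N)$, and

$$E[B]=O(N^{3/2}\log^{5/2}N).$$

**Proof:** We first bound a moment of $B$, so that rare events can be discarded. Let $\rho_k$ be the second smallest positive reduced cost in stage $k$. By Lemma 3(b)-(d), every person $i$, with at most one exception, makes at most $2+w_i^k/\rho_k$ repeats in the stage. By Lemma 3(e), the exceptional person makes at most one more repeat than all the others together.

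By Lemma 4, the conditional probability of $\rho_k\le x$ given $w^k$ is at most $N^4x^2$. It follows that $E[B^{3/2}]$ is bounded by a fixed power of $N$. By Hölder's inequality, we may ignore any event of probability $N^{-C}$, for a sufficiently large constant $C$.

Lemma 4 then allows us to assume that all positive reduced costs exceed $N^{-C-3}$. By Lemma 1, the path from a person $i$ to the root of $H_k$ is the path from $J_i$ to its root in $F([k]-i)$. So Prop. 2(a) allows us to assume that every $H_k$ has diameter $O(\sqrt{N\log N})$.

By Lemma 3(d), the number of repeats is at most the number of loose bids plus the number of releases. We bound these two numbers pair by pair.

Fix $(i,j)$. For $k\ge i$, let $\hat w^k$ and $\hat q^k$ be the values of $w_i^k$ and $q_j^k$ in the problem from which the pair $(i,j)$ has been deleted. Both sequences are nondecreasing and independent of $a_{ij}$. Put

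$$y_k=\hat w^k-\hat q^k,\qquad s_k=\hat w^k+\hat q^k,\qquad s_{i-1}=0.$$

By Lemma 1(a), the pair is not tight in stage $k$ exactly when $a_{ij}>y_k$. In that case $w_i^k=\hat w^k$ and $r_{ij}^k=a_{ij}-y_k$.

We have $\hat q^N\le v_j([N]-i)$ by Lemma 1(b). Eqs. (4) and (6) then give

$$E[s_N]=O(N^{-1}\log N).\tag{13}$$

A release in stage $k$ requires $y_k<a_{ij}\le y_{k-1}$. Since the total variation of $y$ is at most $s_N$, the expected number of releases of all pairs is $O(N\log N)$.

Next, fix $\xi\le1/N$. We count the bids by $i$ whose second best object is $j$ and for which $r_{ij}^k\in(\xi/2,\xi]$. We claim that just before such a bid,

$$\hat w^k-(s_k-s_{k-1})\le z_i\le\hat w^k.\tag{14}$$

The upper bound is Lemma 3(b), and the lower bound is trivial for $k=i$. For $k>i$, Eq. (4) and Lemma 1(b) give

$$z_i\ge w_i^{k-1}\ge\min\{\hat w^{k-1},\ a_{ij}+\hat q^{k-1}\}.$$

The claim follows because $a_{ij}>y_k$.

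Group the stages according to the value of $\lfloor s_k/\xi\rfloor$, and consider a group with first stage $k$. Within the group, $y$ varies by less than $\xi$. So, given the other costs, the group contains a counted bid with probability at most $2\xi$.

By Eq. (14), the values of $z_i$ at the counted bids of the group lie in an interval of length $2\xi+s_k-s_{k-1}$. By Lemma 3(c), they are more than $\xi/2$ apart. So there are at most $5+2(s_k-s_{k-1})/\xi$ such bids. Summing over the groups and using Eq. (13), we find that the expected count is

$$O\big(E[s_N]+\xi\big)=O(N^{-1}\log N).$$

There are $N^2$ pairs, and $O(\log N)$ dyadic values of $\xi$ between $N^{-C-3}$ and $1/N$. Furthermore, person $i$ makes at most $1+Nw_i^N$ loose bids with reduced cost above $1/N$, and $E[Nw_i^N]=O(\log N)$. Hence the expected number of repeats is $O(N\log^2N)$. Lemma 3(e) gives the bound on $E[B]$. **Q.E.D.**

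### The Lower Bound

A lower bound must exclude the possibility that successive contests take place close to each other in the tree. The prices depend on the entire history, so we cannot treat their locations as independent. Instead we find many small configurations that force the bidder to be at given places, at levels with given differences. We then show that no short trajectory can meet all these requirements.

**Proposition 5:** For every $\gamma\in(0,1/2)$ there is a $c>0$ such that, for large $N$, the last stage has at least $N^{3/2-\gamma}/(2\log N)$ bids with probability at least $c/\log^3N$. Consequently,

$$E[B]\ge N^{3/2-o(1)}.$$

The proof occupies the rest of this subsection. It uses a large constant $K\ge1$, a small constant $\eta<1$, and the integer $\nu=\lceil12/\gamma\rceil$.

**The tree of the last stage.** Let $A'$ be the cost matrix without its last column. Apply Prop. 1 with $u=1$ to the transpose of $A'$. We obtain a spanning tree $\mathcal T$ on the $N$ persons, whose edges are the objects $j<N$. We also obtain numbers $\alpha_i$ and $\beta_j$, in the roles of $v$ and $\omega$, such that

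$$r_{ij}:=a_{ij}+\alpha_i-\beta_j\ge0,$$

with equality exactly when $i$ is an end of $j$. Given $(\mathcal T,\alpha,\beta)$, the positive $r_{ij}$ are independent, and each is $(\alpha_i-\beta_j)^+$ plus an exponential variable of mean one.

Let $M_i$ give each edge to its end farther from $i$. This is the optimal assignment of the square problem obtained by deleting row $i$ from $A'$. Let $d_i(f,g)$ be the shortest distance from object $f$ to object $g$, where a step from $j$ to $j'$ has length $r_{i'j'}$ and $i'$ is the holder of $j$ in $M_i$.

Define $\sigma$ by $\Phi(\sigma)=\log(N\log^3N)$, where $\Phi$ is formed from $\alpha$. We claim that with probability tending to one,

$$\max_j\beta_j\le\sigma\le1.\tag{15}$$

By Prop. 1(a), with probability tending to one we have $\lambda_N\ge1/(N\log N)$ and $\sum_m1/\lambda_m\le N\log^2N$. In particular $\sigma>\max_i\alpha_i$. Also $\sigma\le1$ with probability tending to one, by Eq. (6).

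By Kirchhoff's formula, the edge $\{a,b\}$ belongs to $\mathcal T$ with probability $c_{ab}R_{ab}$, where $R_{ab}$ is the effective resistance. By Eq. (5), $\sum_{a<b}R_{ab}=N\sum_{m\ge2}1/\lambda_m$. So by Prop. 1(c), the conditional expected number of $j$ with $\beta_j>\sigma$ is

$$\frac{e^{-\Phi(\sigma)}}N\sum_{a<b}R_{ab}\le\frac1{\log N}.$$

This proves the claim.

Assume Eq. (15), and let $\mathcal C$ be the event that

$$a_{iN}\ge\sigma-\alpha_i+3K/N\qquad\text{for all }i.$$

Given $A'$, it has probability

$$e^{-\Phi(\sigma)-3K}=\frac{e^{-3K}}{N\log^3N}.\tag{16}$$

On $\mathcal C$, let $\sigma'=\min_i\{a_{iN}+\alpha_i\}$, attained at $i_0$. By Lemma 1(a), we have $q_N^N=0$ and $q_j^N=\sigma'-\beta_j$ for $j<N$. So $H_N$ is the tree $\mathcal T$, with the root $N$ attached to $i_0$.

For the last stage we shift the origin of the levels, and write $h_j=p_j-(\sigma-\beta_j)$ for $j<N$. Then $h_j\ge-1$. On this scale, person $i$ values an object $j<N$ at $r_{ij}+h_j$, and values object $N$ at $3K/N$ or more. We will use three facts.

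(F1) An object $j$ with $h_j<3K/N$ receives another bid, and that bid has level $h_j$. This follows from Lemma 3(b), since the final prices are at least $q^N$.

(F2) While $i$ is the bidder, $h_f\le d_i(f,g)+h_g$. This follows by adding the inequalities (1) along a path.

(F3) At the start of the stage, all objects $f<N$ but one satisfy $h_f\le\max_ed_N(f,e)$, where $e$ ranges over the edges at person $N$.

To see (F3), consider the prices just before the final bid of stage $N-1$. They satisfy Eq. (1) with $M_N$, and the object $f_1$ receiving that bid has $h_{f_1}\le0$. Since $h$ does not decrease along paths leading away from person $N$, some edge $e$ at $N$ has $h_e\le0$. So the inequality holds at that moment for all $f$, and the bid changes only the price of $f_1$.

**Good leaves.** Consider a leaf of $\mathcal T$ other than person $N$, with edge $f$ and neighbor $i'$. Call it *good* if

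(G1) $d_{i'}(f,g)+d_{i'}(g,f)\le K/N$ for some $g\ne f$;

(G2) $d_N(f,e)\le K/N$ for every edge $e$ at person $N$;

(G3) all its reduced costs $r_{ij}$ with $j\ne f$ exceed $\eta/N$.

**Lemma 7:** There are constants $c_0,K,\eta>0$ such that the following holds with probability at least $c_0/4$, for large $N$. The tree has at least $c_0N/2$ leaves, and at most $c_0N/8$ of them are not good. Person $N$ has degree at most $K$. Every distance $d_i(f,g)$ is attained by a path with at most $N^{0.6}$ steps.

**Proof:** Let $n=N-1$. Define $\delta_i(f,g)$ in the same way as $d_i(f,g)$, but with step lengths $a_{i'j'}-a_{i'j}$. Then

$$d_i(f,g)=\delta_i(f,g)+\beta_f-\beta_g.$$

So the two distances have the same shortest paths and the same round trip lengths. The distances $\delta_i$ are independent of row $i$.

Consider an $n\times n$ problem, and add one of its persons $i''$ last, as in Lemma 1(c). After the shift, every object $g$ has a path of tight steps to $J_{i''}$, namely its path in the forest. So its distance to the object of $i''$ is $v_g-v_{J_{i''}}$. The assertion on path lengths now follows from Prop. 2(a), with probability tending to one. Define

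$$\phi_i(e)^2=\frac1n\sum_g\big(\delta_i(g,e)^2+\delta_i(e,g)^2\big).$$

By Eq. (7) and symmetry, $E[\phi_i(e)^2]=O(N^{-2})$.

Condition on all rows of $A'$ other than $i$. Suppose that $a_{ig}>a_{ie}+\delta_i(e,g)$ for all $g\ne e$. Then $r_{ig}>r_{ie}+d_i(e,g)\ge0$ for all $g\ne e$, so $i$ is a leaf with edge $e$. This event has conditional probability at least $n^{-1}e^{-n\phi_i(e)}$. Summing over $e$ and using Jensen's inequality, we find that $i$ is a leaf with probability at least a constant $c_0>0$. Hence there are at least $c_0N/2$ leaves with probability at least $c_0/2$.

If $e$ is an edge at $i$, then $a_{ig}\ge a_{ie}-\delta_i(g,e)$ for all $g$. This event has conditional probability at most

$$\int_0^\infty\exp\Big(-\sum_g\big(x-\delta_i(g,e)\big)^+\Big)dx\le\phi_i(e)+\frac1n.$$

Therefore

$$E\sum_{e\text{ at }i}\phi_i(e)=O(1/N).\tag{17}$$

The average length of a round trip through $e$ and another object is $O(\phi_i(e))$. So Eq. (17) and Markov's inequality show that the expected number of leaves violating (G1) or (G2) is $O(N/K)$. The expected number violating (G3) is at most $\eta N$, and the expected degree of person $N$ is less than $2$. It remains to choose $K$ large and $\eta$ small. **Q.E.D.**

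**Stars.** A *star* consists of a good leaf with edge $f$, called the *head*, and a set $R$ of $\nu$ other leaves, none of them person $N$. Each $i\in R$ must satisfy

$$r_{if}\le\eta/N,\qquad r_{ij}>(K+\eta)/N\quad\text{for all }j\ne f\text{ not incident to }i.\tag{18}$$

Stars with different heads have disjoint sets $R$.

**Lemma 8:** There is a $c_1>0$ such that, for large $N$, at least $c_1N$ heads have a star with probability at least $c_1$.

**Proof:** Condition on $(\mathcal T,\alpha,\beta)$. Call $R$ *eligible* for a leaf with edge $f$ if all members of $R$ have a smaller value of $\alpha$ than that leaf. Then $\alpha_i\le\beta_f$ for $i\in R$, so Eq. (18) holds for all of $R$ with probability at least

$$\big(\eta e^{-K-1}/(2N)\big)^\nu.$$

Let $\mathcal G(f,R)$ be the event that the leaf is good, with the distances in (G1) and (G2) bounded by means of paths that use no person of $R$. This event does not involve the rows of $R$. It is therefore conditionally independent of Eq. (18).

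On the event of Lemma 7, at least $c_0N/5$ good leaves have at least $c_0N/8$ leaves with a smaller $\alpha$. For each of them, (G1) and (G2) need at most $K+2$ paths, which together use $o(N)$ persons. So the expected number of eligible pairs $(f,R)$ satisfying $\mathcal G(f,R)$ is at least a constant times $N^{\nu+1}$.

Let $Y_f$ be the number of stars with head $f$. We have shown that $E\sum_fY_f$ is at least a constant times $N$. On the other hand, $Y_f$ is stochastically dominated by the $\nu$th power of a binomial variable of mean one. Hence $E\sum_fY_f^2=O(N)$.

By the Cauchy-Schwarz inequality, the expected number of $f$ with $Y_f>0$ is at least a constant times $N$. Since this number never exceeds $N$, the lemma follows. **Q.E.D.**

**Lemma 9:** Assume Eq. (15) and $\mathcal C$. Consider a star that does not contain $i_0$ and whose head is not the exception in (F3). Then there is an $x'\in[-1,2K/N]$ such that, for each $i\in R$, the neighbor of $i$ makes a bid of level exactly $x'+r_{if}$ in the last stage.

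**Proof:** Let $x$ be the initial value of $h_f$. By (F3) and (G2), $x\le K/N$. By (F1), the neighbor $i'$ of the head bids for $f$ at level $x$. The displaced leaf has no other tight object, so it bids for $f$ again. Let $x'$ be the resulting value of $h_f$.

By (G3) and Lemma 3(b), $x'>x+\eta/N$. Person $i'$ is the bidder both before and after these two bids, and no other price has changed. Applying (F2) at both times, together with (G1), we obtain

$$x+\eta/N<x'\le x+K/N.$$

Let $i\in R$, and let $g$ be its edge. Before the two bids, Eq. (1) gives $h_g\le r_{if}+x<x'$. So the neighbor of $i$ bids for $g$ before $f$ receives another bid, and then $i$ bids for $g$ again.

At that moment $i$ values $f$ at $x'+r_{if}<3K/N$. By Eq. (18), it values every other object except $g$ at more than this. So the bid sets $h_g=x'+r_{if}$. By (F1), the neighbor of $i$ later bids for $g$ at this level. **Q.E.D.**

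**Counting trajectories.** Let $\ell$ be as in Prop. 2(b), and let $\mu=N^{-3}$. The *grid* consists of the multiples of $\mu$ in $[-1,1]$.

A *schedule* is a sequence of at most $N/\log N$ pairs $(i_b,t_b)$, where $i_b$ is a person and the $t_b$ are nondecreasing grid points. There are $e^{O(N)}$ schedules. Given a schedule, a person $i$ is *allowed at $y$* in either of two cases:

(a) $y$ is within $3\mu$ of some $t_b$;

(b) $i$ is sparse and lies within distance $\ell$ of $i_b$, where $b$ is the last index with $t_b\le y$.

A star *fits* the schedule if there is a grid point $x$ such that each $i\in R$ is allowed at $x+r_{if}$.

**Lemma 10:** With probability tending to one, no schedule is fitted by $c_1N/2$ stars with different heads.

**Proof:** Fix a schedule, and condition on $(\mathcal T,\alpha,\beta)$. Outside case (a), at most $N^{1-\gamma/2}$ persons are allowed at any $y$, since they all lie within distance $2\ell$ of a sparse person. The positive $r_{if}$ have density at most one. So for fixed $f$ and $x$,

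$$\sum_{i\text{ not an end of }f}\operatorname{Prob}\big(r_{if}\le\eta/N,\ i\text{ is allowed at }x+r_{if}\big)\le N^{-\gamma/2}+6\mu N^2\le2N^{-\gamma/2}.$$

For a triple $(f,x,R)$, consider the event that this condition holds for all $i\in R$. The probabilities of these events add up to at most

$$N\cdot3N^3\,(2N^{-\gamma/2})^\nu\le1/N.$$

Events with disjoint sets $R$ are independent. So the probability that $c_1N/2$ of them occur with disjoint sets $R$ is at most $N^{-c_1N/2}$. Now sum over the $e^{O(N)}$ schedules. **Q.E.D.**

**Proof of Prop. 5:** With probability at least $c_1/2$, the matrix $A'$ satisfies Eq. (15) and the conclusions of Lemmas 8 and 10 and of Prop. 2(b). Suppose that this is so and that $\mathcal C$ occurs.

Choose one star for each head. Discard those excluded in Lemma 9 and those whose set $R$ contains a person that is not sparse. Since the sets $R$ are disjoint, more than $c_1N/2$ stars remain.

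Suppose that the last stage has at most $\ell\lfloor N/\log N\rfloor$ bids. Divide them into consecutive blocks of $\ell$ bids, the last block possibly shorter. For each block whose first level is at most $1$, record its first bidder and its first level, rounded down to the grid. This gives a schedule.

Take a remaining star, and let $x$ be the grid point nearest to the number $x'$ of Lemma 9. Let $i\in R$, and suppose that $x+r_{if}$ is not within $3\mu$ of any $t_b$. Since levels do not decrease, the bid of level $x'+r_{if}$ belongs to the last block with $t_b\le x+r_{if}$. It is made by the neighbor of $i$, so $i$ lies within distance $\ell$ of $i_b$. Thus every remaining star fits the schedule, which contradicts Lemma 10.

By Eq. (16), the last stage therefore has more than $\ell\lfloor N/\log N\rfloor$ bids on an event of probability at least $c_1e^{-3K}/(2N\log^3N)$. On this event, object $N$ is the last to be assigned. The same argument applies with any other object in its place, and the $N$ resulting events are disjoint. Adding their probabilities proves the first assertion. The second follows because $\gamma$ is arbitrary. **Q.E.D.**

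### Additional Comments

Props. 4 and 5 together prove Eq. (3). They fix the exponent for the auction algorithm, but not the exact order of $E[B]$. The lower bound is a statement about the expectation. We have not shown that it holds with probability tending to one.

The auction results concern the limit $\epsilon\downarrow0$ and the bidding order of Section 2. They make no claim about $\epsilon$-scaling, about larger values of $\epsilon$, or about simultaneous bidding. Likewise, Prop. 3 concerns the Hungarian method started from zero prices, without the initialization used in codes such as [JoV87].

## REFERENCES

[AlF02] Aldous, D., and Fill, J. A., Reversible Markov Chains and Random Walks on Graphs, unfinished monograph, 2002.

[ATS26] "Exact Asymmetric TSP in Polynomial Expected Time," arXiv:2612.33861, 2026.

[BeC91] Bertsekas, D. P., and Castañon, D. A., "A Generic Auction Algorithm for the Minimum Cost Network Flow Problem," Report LIDS-P-2084, M.I.T., 1991.

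[Ber79] Bertsekas, D. P., "A Distributed Algorithm for the Assignment Problem," Lab. for Information and Decision Systems Working Paper, M.I.T., 1979.

[Ber23] Bertsekas, D. P., "New Auction Algorithms for the Assignment Problem and Extensions," arXiv:2310.03159, 2023.

[Bro78] Brown, T. C., "A Martingale Approach to the Poisson Convergence of Simple Point Processes," Annals of Probability, Vol. 6, 1978, pp. 615-628.

[CSS26] Caracciolo, S., Sicuro, G., and Sportiello, A., "Spanning Trees in the Assignment Problem: Two Theorems and Two Conjectures," arXiv:2608.22308, 2026.

[JoV87] Jonker, R., and Volgenant, A., "A Shortest Augmenting Path Algorithm for Dense and Sparse Linear Assignment Problems," Computing, Vol. 38, 1987, pp. 325-340.

[Kar80] Karp, R. M., "An Algorithm to Solve the $m\times n$ Assignment Problem in Expected Time $O(mn\log n)$," Networks, Vol. 10, 1980, pp. 143-152.

[Kuh55] Kuhn, H. W., "The Hungarian Method for the Assignment Problem," Naval Research Logistics Quarterly, Vol. 2, 1955, pp. 83-97.

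[LaL10] Lawler, G. F., and Limic, V., Random Walk: A Modern Introduction, Cambridge University Press, 2010.

[LiW04] Linusson, S., and Wästlund, J., "A Proof of Parisi's Conjecture on the Random Assignment Problem," Probability Theory and Related Fields, Vol. 128, 2004, pp. 419-440.

[Mor26] Mordant, G., "A Central Limit Theorem for the Random Assignment Problem," arXiv:2608.05123, 2026.

[NaL16] Naparstek, O., and Leshem, A., "Expected Time Complexity of the Auction Algorithm and the Push Relabel Algorithm for Maximum Bipartite Matching on Random Graphs," Random Structures and Algorithms, Vol. 48, 2016; arXiv:1401.0119.

[NPS05] Nair, C., Prabhakar, B., and Sharma, M., "Proofs of the Parisi and Coppersmith-Sorkin Random Assignment Conjectures," Random Structures and Algorithms, Vol. 27, 2005, pp. 413-444.

[PeR04] Peres, Y., and Revelle, D., "Scaling Limits of the Uniform Spanning Tree and Loop-Erased Random Walk on Finite Graphs," arXiv:math/0410430, 2004.

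[Sch94] Schwartz, B. L., "A Computational Analysis of the Auction Algorithm," European J. of Operational Research, Vol. 74, 1994, pp. 161-169.

[ShS71] Shapley, L. S., and Shubik, M., "The Assignment Game I: The Core," International J. of Game Theory, Vol. 1, 1971, pp. 111-130.

[Tom71] Tomizawa, N., "On Some Techniques Useful for Solution of Transportation Network Problems," Networks, Vol. 1, 1971, pp. 173-194.

[Wil96] Wilson, D. B., "Generating Random Spanning Trees More Quickly than the Cover Time," Proc. 28th ACM Symposium on Theory of Computing, 1996, pp. 296-303.
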